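# Approximate Equilibria of Three-Action Tree Games Require Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, under the Exponential Time Hypothesis for PPAD, graphical games on trees admit no fully polynomial approximation scheme for Nash equilibria, even with three actions per player. Finding a $1/N$-Nash equilibrium of such a game of size $N$ takes time $N^{(\log N)^{1-o(1)}}$, which essentially matches the message-passing algorithm of Kearns, Littman and Singh.

## 1 INTRODUCTION

Kearns, Littman and Singh (2001) proposed describing a many-player game by a graph, with one payoff matrix for each neighborhood. They were guided by Bayesian networks, where inference on a tree takes time polynomial in the size of the local tables, however many neighbors a vertex has. Their main result is a message-passing algorithm for $\epsilon$-Nash equilibria on trees. They state that its running time is polynomial in $1/\epsilon$ and the size $N$ of the representation, first for two actions (their Theorem 5) and then for more (their Section 7).

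The analysis gives somewhat less. A vertex of degree $k$ enumerates the discretized strategies of all its neighbors, which costs $(1/\epsilon)^{\Omega(k)}$, whereas its matrix has only $2^{O(k)}$ entries. This is harmless when $k$ is constant. But $k$ can be of order $\log N$, and then the running time for $\epsilon=1/N$ is $N^{\Theta(\log N)}$. One might expect a better algorithm to close the gap, particularly since we need only one equilibrium and the algorithm approximates all of them.

Our main result is that the gap cannot be closed once players have three actions. We turn an instance of size $s$ of End-of-Line, the problem that defines PPAD, into a three-action tree game for which both $N$ and $1/\epsilon$ are $2^{O(\sqrt s\log s)}$. If End-of-Line requires essentially exponential time, it follows that the original algorithm is close to optimal among all algorithms. Only one player in our game has more than six neighbors.

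The obstacle to such a result is that a tree carries very little information. The high-degree player, which we call the *hub*, can show its neighbors just two probabilities, each meaningful to $O(\log(1/\epsilon))$ bits. It is not hard to let each neighbor guess part of a solution and have the hub check the guesses. But this only makes *particular* equilibria hard to find, since a failed check leads to some other equilibrium.

We instead use the hub's two probabilities as the time and the data bus of a machine. Each neighbor is a register, which at some times follows the bus and at other times is free to rest at any of many values. The hub wants time to advance when the registers are consistent with a computation, and to retreat when they are not. We arrange that the hub can be nearly indifferent only when the registers contain a solution.

## 2 RELATED WORK

Ortiz (2014) showed that a coarser grid suffices for the tree algorithm, which reduces its cost to $(k/\epsilon)^{O(k)}$ per vertex. Ortiz and Irfan (2016) draw attention to the remaining dependence on the degree. They remove it for *polymatrix* games with a fixed number of actions, in which each payoff is a sum of two-player terms. Their scheme also covers more general local matrices, but then the number of indices of a matrix appears in the exponent of $1/\epsilon$. Our result explains why. Barman, Ligett and Piliouras (2015) give a quasi-polynomial scheme for tree polymatrix games with many actions.

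Finding equilibria of general graphical games is PPAD-complete (Daskalakis, Goldberg and Papadimitriou 2009). With unboundedly many actions, a single edge is already hard (Chen, Deng and Teng 2009). For a fixed number of actions, Elkind, Goldberg and Goldberg (2006) prove hardness at bounded pathwidth, and Deligkas, Fearnley and Savani (2020) prove it for twenty-action polymatrix games on trees. The latter is the closest earlier lower bound. It concerns exact equilibria, and its instances can be approximated in time polynomial in $1/\epsilon$. We know of no earlier lower bound at inverse-polynomial accuracy for tree games with a fixed number of actions.

The form of our bound, and the hypothesis behind it, follow Rubinstein's (2016) theorem for two-player games. Several of our tools are also borrowed. Packing a large instance into a few variables with large domains is standard in parameterized complexity (Marx 2010), and Curticapean et al. (2025) use Beneš networks for this purpose. Erasing a value by running a computation backward is due to Bennett (1973). Hiding a path in a fixed-point problem goes back to Hirsch, Papadimitriou and Vavasis (1989). Copying numbers by matching pennies is common in the hardness proofs cited above.

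## 3 PRELIMINARIES

In a *tree game* the players are the vertices of a tree, and each has at least two actions. Each player has a matrix of rational payoffs in $[-1,1]$, indexed by its own action and those of its neighbors. The *size* $N$ is the number of bits needed to list these matrices. A *three-action* game is one in which nobody has more than three actions. A player's *regret* is the payoff of its best action minus the payoff of its mixed strategy. An *$\epsilon$-Nash equilibrium* is a profile in which every regret is at most $\epsilon$.

We will specify the payoff of an action by an expression that is affine in the mixed strategy of each neighbor separately. Such an expression is the expectation of its values at pure strategies, so it defines a matrix. All norms are maximum norms.

An instance of *End-of-Line* (Papadimitriou 1994) consists of Boolean circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^\ell\to\{0,1\}^\ell$ with $\mathrm{pred}(0^\ell)=0^\ell\ne\mathrm{succ}(0^\ell)$. A *solution* is a string $x$ with $\mathrm{pred}(\mathrm{succ}(x))\ne x$, or a string $x\neq 0^\ell$ with $\mathrm{succ}(\mathrm{pred}(x))\ne x$. The size $s\ge\ell$ counts inputs and gates. The *Exponential Time Hypothesis (ETH) for PPAD* says that this problem requires time $2^{\tilde\Omega(s)}$ (Babichenko, Papadimitriou and Rubinstein 2016). We need only its consequence that there is no $2^{O(s^{1-c})}$-time algorithm for any $c>0$.

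Throughout Sections 4 and 5 we fix an instance and an integer $2\le r\le s$, and we let $b=\lceil s/r\rceil$. A quantity is *moderate* if it is at most $(r2^b)^{C}$ for an absolute constant $C$. Note that $s$ is moderate.

## 4 ABSTRACT REGISTER MACHINE

In this section we set the players aside and construct a system of inequalities whose every solution solves the End-of-Line instance. Section 5 builds a tree game that enforces the system.

There will be $J=O(r\log^2r)$ *registers*, and register $j$ has a real value $y_j$. Let
$$\eta=\frac1{100J},\qquad W=2^{4b}.$$
Each register has at most $W$ *sites*, which are points of $[0,2W]$ at distance at least 1 from each other. Its *rest points* are the sites together with the midpoints of consecutive sites. Thus distinct rest points are at least $1/2$ apart.

Let $\mathrm{saw}_j(y)$ be the distance from $y$ to the nearest rest point, taken with the sign of $y$ minus the nearest site. This function is 1-Lipschitz. Register $j$ will approximately satisfy
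$$(1-\rho)(y_j-z)+\rho\,\mathrm{saw}_j(y_j)=0,$$
where $z$ is the value on the bus. When $\rho=0$ the register copies the bus, and when $\rho=1$ it may sit at any rest point. As $\rho$ grows, many unwanted solutions appear. The key point is that they all appear far from the intended one.

**Lemma 1** *Let $\sigma$ be a site of register $j$, let $|z-\sigma|\le2\eta$ and $\rho\in[0,1]$, and suppose $|(1-\rho)(y-z)+\rho\,\mathrm{saw}_j(y)|\le\eta$. Then $|y-\sigma|\le3\eta$ or $|y-\sigma|>1/4$. If $\rho=0$, the first alternative holds.*

**Proof:** If $|y-\sigma|\le1/4$, then $\mathrm{saw}_j(y)=y-\sigma$. In this case, and also when $\rho=0$, the expression in the hypothesis equals $(y-\sigma)-(1-\rho)(z-\sigma)$. Hence $|y-\sigma|\le3\eta$. $\square$

A *program* has a set of input registers and a set of *legal inputs*, which are assignments of rest points to these registers. It also has a list of further registers. Each register $j$ on the list has a *target* $\tau_j$, an affine function of the inputs and of the registers earlier on the list. We require that on a legal input each target, evaluated at the correct values of the earlier registers, lies within $\eta$ of a site of its own register. That site is the register's *correct value*.

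**Lemma 2** *Consider a Boolean circuit with $O(s)$ gates whose inputs and outputs are divided into $O(r)$ words of at most $b$ bits. There is a program with $O(r\log^2r)$ registers that takes the input words, read as integers, and in which every output word is an affine function of the correct values. The coefficients and the construction time are moderate, and the number of registers does not depend on $\eta$.*

**Proof:** A *lookup* applies a table $f:\{0,\dots,W-1\}\to\{0,\dots,W-1\}$ to an affine function $u$ of earlier values that is known to lie in its domain. Two registers perform a lookup. The first, with value $y$, has target $2u$ and sites $2i+\eta f(i)/W$ for $0\le i<W$. The second has target $(W/\eta)(y-2u)$ and sites $0,\dots,W-1$. Its correct value is $f(u)$. So it suffices to evaluate the circuit with $O(r\log^2r)$ lookups.

We may assume that fan-in and fan-out are at most two. Form a sequence of blocks: first the input words, then the gates in topological order in groups of $b$, and then the output words. Add empty blocks to make their number a power of two, which is still $O(r)$. At most $2b$ wires enter a block and at most $2b$ leave it. One lookup therefore computes the word of outgoing wires from the word of incoming wires (or, for an input block, from the input word).

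Next we show how to deliver all wires from one set of $n$ blocks to another set of $n$ blocks, where $n$ is a power of two. These wires form a bipartite multigraph of degree at most $2b$. By König's theorem they split into $2b$ matchings. One lookup per source block moves its wire in the $i$th matching to bit position $i$, for every $i$.

The Beneš network is a fixed network of $O(n\log n)$ two-by-two switches that can be set, in polynomial time, to realize any permutation of $n$ items (Beneš 1965). We run one copy in each bit position, set according to that position's matching. All copies of one switch together map two $2b$-bit words $u,u'$ to two such words, which takes two lookups with argument $u+2^{2b}u'$. A last lookup per destination block puts the arriving wires in their places in its incoming word, with zeros elsewhere. The total is $O(n\log 2n)$ lookups.

To evaluate a sequence of blocks, we evaluate its first half recursively, deliver the wires from the first half to the second, and evaluate the second half recursively. The incoming word of a block is the sum of the words delivered to it. There are $O(\log r)$ levels of recursion, each using $O(r\log r)$ lookups. $\square$

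We now describe what the machine computes. A *name* is either a string in $\{0,1\}^\ell$ or a new symbol $*$, which we place just before $0^\ell$ on the line. Let $\mathrm{fwd}_0(*)=0^\ell$ and $\mathrm{back}_0(0^\ell)=*$. Let $\mathrm{fwd}_0(x)=\mathrm{succ}(x)$ for all strings $x$, and $\mathrm{back}_0(w)=\mathrm{pred}(w)$ for all strings $w\ne0^\ell$. Let $\mathrm{fwd}_1$ and $\mathrm{back}_1$ be the identity on strings.

**Lemma 3** *Let $x$ be a name, $w$ a string and $c\in\{0,1\}$, with $(x,c)\ne(*,1)$. If exactly one of $w=\mathrm{fwd}_c(x)$ and $x=\mathrm{back}_c(w)$ holds, then $x$ or $w$ solves the End-of-Line instance.*

**Proof:** Clearly $c=0$. Suppose only the first equation holds. Then $x\ne*$, so $w=\mathrm{succ}(x)$. If $w\ne0^\ell$, then $\mathrm{pred}(w)=\mathrm{back}_0(w)\ne x$. If $w=0^\ell$, then $x\ne0^\ell=\mathrm{pred}(w)$. Either way $x$ is a solution. If only the second equation holds, then $w\ne0^\ell$ and $\mathrm{succ}(\mathrm{pred}(w))\ne w$. $\square$

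The registers are as follows.

- The *direction* register has value $c$ and sites $0,2$. Its rest points are $0,1,2$.
- The group $B$ stores a string $w$ in words of between 1 and $b$ bits. The sites of each register are the possible integer values of its word.
- The group $A$ stores a name $x$ in registers with values $a_0,a_1,\dots$. The flag $a_0$ has sites $0,1$, and the other registers are like those of $B$. A string is stored with $a_0=1$, and $*$ is stored as all zeros.
- The groups $F$ and $G$ are the registers that Lemma 2 supplies for computing $\mathrm{fwd}_c(x)$ from $(A,c)$ and $\mathrm{back}_c(w)$ from $(B,c)$, respectively.

We use two main programs. The legal inputs of $\Pi_L$ are those in which $A$ stores a name $x$, $c\in\{0,1\}$ and $(x,c)\ne(*,1)$. Its list is $F$, then $B$, then $G$, and the targets of $B$ are the words of $\mathrm{fwd}_c(x)$. The legal inputs of $\Pi_R$ are those in which $B$ stores a string $w$ and $c\in\{0,1\}$. Its list is $G$, then $A$, then $F$, and the targets of $A$ are the words of $\mathrm{back}_c(w)$. The registers of $F$ and $G$ have the same targets in both programs.

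Inconsistency will be measured by *penalties*. Let $Z=2W+1$, $Y=81(Z+1)$ and $K=(Y/\eta)^2$. We only consider values with $|y_j|\le Y$. Write $[\cdot]_0^1$ for truncation to $[0,1]$. For the direction register let $\beta_j(y)=[8(y-7/4)]_0^1$. For every other register let $\beta_j(y)=[8(d-1/4)]_0^1$, where $d$ is the distance from $y$ to the nearest site. Define
$$Q_j(y)=y^2+K\beta_j(y).$$

A penalty is a polynomial in symbols $y_j,q_j$ that is affine in each pair $(y_j,q_j)$. In this section we always evaluate it at $q_j=Q_j(y_j)$. For an affine function $g=g_0+\sum_j g_jy_j$, let $\langle g\rangle$ be the expansion of $g^2$ with each $y_j^2$ replaced by $q_j$. It evaluates to
$$\langle g\rangle=g^2+K\sum_jg_j^2\,\beta_j(y_j).\tag{1}$$
Writing $\mathrm{dir}$ for the direction register, we also define
$$P_L=\sum_{j\in A\cup\{\mathrm{dir}\}}\frac{q_j}K+(1-a_0)\sum_{j\in (A\setminus\{\mathrm{flag}\})\cup\{\mathrm{dir}\}}q_j,\qquad P_R=\sum_{j\in B\cup\{\mathrm{dir}\}}\frac{q_j}K.$$

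We regard each $\langle g\rangle$, each $q_j/K$, and the product in $P_L$ as one *term*. A term is *small* if it is at most $16\eta^2$. A penalty is *low* if it is at most $1/200$, and *high* if it is at least $1/25$. Our penalties have at most $J+1$ terms, so they are low whenever all their terms are small.

Note that $q_j/K$ lies between $\beta_j(y_j)$ and $\beta_j(y_j)+\eta^2$. It follows that all terms of $P_L$ are small on the legal inputs of $\Pi_L$, and that $P_L$ is high on every other assignment of rest points. The same holds for $P_R$ and $\Pi_R$.

A *snapshot* $(I,\tau,P)$ consists of a set $I$ of registers, an affine target $\tau$ for the bus, and a penalty $P$. Figure 1 produces a sequence of snapshots $(I^i,\tau^i,P^i)$ for $0\le i\le T$, where $T=O(J)$.

> Procedure **Write**$(\Pi)$
> For each register $j$ on the list of $\Pi$, in order:
>
> (a) Set $\tau$ to $\tau_j$.
> (b) Add the term $\langle y_j-\tau_j\rangle$ to $P$.
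> (c) Add $j$ to $I$.
>
> Procedure **Schedule**
> Start from the snapshot $(\emptyset,0,0)$.
>
> 1. Write the program with no inputs that gives every register of $A$ the target 0. Then set $\tau$ to $2a_0$.
> 2. Replace $P$ by $P_L$.
> 3. Add $\mathrm{dir}$ to $I$.
> 4. Write $\Pi_L$.
> 5. Let $\Sigma$ be the sequence of snapshots obtained by starting from $(B\cup\{\mathrm{dir}\},2,P_R)$ and writing $\Pi_R$. Pass to the last snapshot of $\Sigma$.
> 6. Go backward through $\Sigma$ to its first snapshot.
> 7. Remove $\mathrm{dir}$ from $I$.
> 8. Replace $P$ by the constant 1.

Figure 1: The schedule of the machine. Every elementary change creates a new snapshot. On both sides of step 5, the set $I$ contains all registers.

Let $\rho_j(i)$ be 1 if $j\in I^i$ and 0 otherwise. We extend $\rho_j(t)$, $\tau^t$ and $P^t$ to real $t$ by linear interpolation, keeping them constant for $t\le0$ and for $t\ge T$. Let $M\ge1$ be a moderate bound on all $|\tau^i|$. Let $\omega$ be the continuous function that is the identity on $[-Z,Z]$ and has slope $M$ elsewhere. A *$\gamma$-solution* of the machine is a tuple $(t,z,\vec y)$, with all $|y_j|\le Y$, such that
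$$|P^t(\vec y)-1/50|\le\gamma,\tag{2}$$
$$|\tau^t(\vec y)-\omega(z)|\le\gamma,\tag{3}$$
$$|(1-\rho_j(t))(y_j-z)+\rho_j(t)\,\mathrm{saw}_j(y_j)|\le\gamma\quad\text{for all }j.\tag{4}$$

It may help to picture the curve of low-penalty solutions of (3) and (4) that starts at $t=0$. With $c=0$ it moves right, writes the successor of $A$ into $B$, and erases $A$. In step 7 the solutions $c=0$ and $c=1$ of (4) meet, so the curve turns around. With $c=1$ it moves left and transfers $B$ to $A$, and in step 3 it turns again. It thus walks along the line until the test in step 5 fails. The proof does not use this picture. It checks directly that (2) cannot hold outside step 5.

Fix a $\gamma$-solution, where $\gamma\le\eta$. By (2), $t$ lies in an interval $[i,i+1]\subseteq[0,T]$. Call a register *held* if it belongs to both $I^i$ and $I^{i+1}$. By (4), each held register is within $\gamma$ of a rest point, and we move it to that point. Targets and penalties have moderate Lipschitz constants. So for a suitable moderate $1/\gamma$, inequalities (2)–(4) still hold after the move with $\eta$ in place of $\gamma$. We record three facts about this rounded solution.

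- By (2), $P^t(\vec y)$ lies in $[0.01,0.03]$, so it is neither low nor high.
- All terms are nonnegative. This follows from (1), and from the fact that the flag is held whenever $P_L$ is in use.
- By (3), if $\tau^t(\vec y)$ is within $\eta$ of a site $\sigma$, then $\omega(z)=z$ and $|z-\sigma|\le2\eta$.

**Lemma 4** *The interval $[i,i+1]$ does not belong to step 1, 4 or 6. Moreover, suppose all registers are at rest points. Then the penalty at the end of writing $\Pi_L$ (or $\Pi_R$) is low if the input of that program is legal and all registers on its list are correct, and it is high otherwise.*

**Proof:** Consider any stage in the writing of one of the three programs. The direction in which time runs plays no role. The input registers are held, and if the input is illegal then the penalty is high. So assume it is legal.

If some held register on the list is incorrect, let $j$ be the first. Its target is within $\eta$ of its correct value, and its actual value is at least $1/2$ from the correct one. By (1) its term is at least $(1/2-\eta)^2$, and the penalty is high.

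Otherwise $\beta_j$ vanishes on all held registers, and all their terms are small. This proves the second statement. It also shows that the penalty is low during a change of target, including the one that ends step 1.

In stages (b) and (c) there is one more term, belonging to the register $j$ being written. Let $\sigma$ be its correct value. The bus target is $\tau_j$, so $|z-\sigma|\le2\eta$ and Lemma 1 applies. If $|y_j-\sigma|\le3\eta$, then $\beta_j(y_j)=0$, the term is at most $(4\eta)^2$, and the penalty is low. This is always the case in stage (b), where $\rho_j=0$. In stage (c) we may instead have $|y_j-\sigma|>1/4$. The term then has full weight and is at least $(1/4-\eta)^2\ge1/25$.

In every case the penalty is low or high, which is impossible. $\square$

We next rule out steps 2, 3, 7 and 8.

In step 2 the group $A$ is held and $|c-2a_0|\le2\eta$. If $A$ is all zeros, then the old penalty $\sum_{j\in A}q_j$ and the new penalty $P_L$ are both low. Otherwise the old penalty is at least $1/4$, and $P_L$ is high for one of three reasons. Either some register of $A$ is at a midpoint; or $a_0=1$, so that $\beta_{\mathrm{dir}}(c)=1$; or $a_0=0$ and another register of $A$ is at least 1. So the interpolated penalty is low or high.

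In step 3 the group $A$ is held and the penalty is $P_L$. It is high if a register of $A$ is at a midpoint, so assume that none is. Suppose $a_0=1$. Then the product term vanishes, and Lemma 1 with $\sigma=2$ gives $\beta_{\mathrm{dir}}(c)\in\{0,1\}$, so $P_L$ is low or high. Suppose $a_0=0$. Lemma 1 with $\sigma=0$ gives $|c|\le3\eta$ or $|c|>1/4$. If $|c|\le3\eta$ and $A$ is all zeros, then $P_L$ is low. Otherwise the product term is at least $1/16$.

In step 7 the group $B$ is held and the bus target is 2. By Lemma 1, every $\beta_j$ that occurs in $P_R$ equals 0 or 1, so $P_R$ is low or high. In step 8 we have $|c-2|\le2\eta$, so we interpolate between two high penalties.

Hence the interval is step 5, where all registers are held. By Lemma 4 each of its two penalties is low or high, so exactly one is low. Whichever it is, $A$ stores a name $x$, $B$ stores a string $w$, $c\in\{0,1\}$, $(x,c)\ne(*,1)$, and $F$ and $G$ are correct for $(A,c)$ and $(B,c)$. Given this, the left penalty is low exactly when $w=\mathrm{fwd}_c(x)$, and the right penalty is low exactly when $x=\mathrm{back}_c(w)$. Lemma 3 now yields:

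**Theorem 5** *There is a $\gamma>0$, with $1/\gamma$ moderate, such that in every $\gamma$-solution of the machine, rounding $A$ and $B$ to the nearest rest points gives a solution of the End-of-Line instance in one of the two groups.*

## 5 TREE CONSTRUCTION

The conditions of Section 4 involve nonlinear functions of a player's own strategy, which a payoff matrix cannot express. We first build a bounded-degree subtree that reads a player's strategy and reports back any Lipschitz function of it. The basic part is a pair of players who pass one distribution in each direction.

**Lemma 6** *Let $U$ and $V$ be three-action players with strategies $u$ and $v$. Suppose their payoff vectors are $\alpha-v$ and $u-\zeta$, where $\alpha$ and $\zeta$ are distributions determined by other players. Then in any $\epsilon$-Nash equilibrium,*
$$(\min_a\alpha_a)\,\|u-\zeta\|\le2\epsilon\qquad\text{and}\qquad(\min_a\zeta_a)\,\|v-\alpha\|\le2\epsilon.$$

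**Proof:** We have $u\cdot(\alpha-v)+v\cdot(u-\zeta)=\zeta\cdot(\alpha-v)+\alpha\cdot(u-\zeta)$. So the sum of the two regrets is
$$\Big[\max_a(\alpha-v)_a-\zeta\cdot(\alpha-v)\Big]+\Big[\max_a(u-\zeta)_a-\alpha\cdot(u-\zeta)\Big]\le2\epsilon.$$
If the entries of $x$ sum to zero and $\pi$ is a distribution, then $\max_ax_a-\pi\cdot x\ge(\min_a\pi_a)\|x\|$. Apply this to both brackets. $\square$

**Lemma 7** *Let $g:[0,1]^2\to[0,1]$ be $\Lambda$-Lipschitz, and let $0<\delta\le1\le\Lambda$. To a three-action player with strategy $p=(p_0,p_1,p_2)$ we can attach, by one edge, a three-action tree with $n'=O(\Lambda^2/\delta^2)$ players and degree at most six that has the following property. A fixed affine function $o\in[-1,3]$ of the new neighbor's strategy satisfies $|o-g(p_1,p_2)|\le\delta$ in every $\epsilon$-Nash equilibrium with $\epsilon\le\delta/(200n'^2)$, whatever the payoffs of the original player.*

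**Proof:** Let $h=\lceil4\Lambda/\delta\rceil$, and let $\pi_1,\dots,\pi_n$ be the $n=(h+1)^2$ points of the grid of mesh $1/h$ in $[0,1]^2$. Attach a path $U_1,V_1,\dots,U_n,V_n$ of three-action players, and give each $V_i$ four two-action leaves. Copies of $p$ will travel down the path, and the value of $g$ at a nearby grid point will travel back.

Let $\mu$ be the uniform distribution and $\lambda=1-1/n$. Encode $x\in[0,1]$ by the distribution $e(x)=(\frac12-\frac x4,\frac14+\frac x4,\frac14)$. Let $f_i$ be the probability that all four leaves of $V_i$ play action 1. With $v_0=p$ and $u_{n+1}=e(0)$, give $U_i$ and $V_i$ the payoffs of Lemma 6 for
$$\alpha_i=\mu+\lambda(v_{i-1}-\mu),\qquad\zeta_i=f_i\,e(g(\pi_i))+(1-f_i)\,u_{i+1}.$$
Let $\hat p_i=\mu+\lambda^{-i}(v_i-\mu)$, and note that $\lambda^{-i}\le4$. The leaves of $V_i$ are indexed by $a\in\{1,2\}$ and a sign. They receive 0 for action 0 and $\frac15\big(\frac1h\pm(\hat p_{i,a}-\pi_{i,a})\big)$ for action 1. Finally, let $o=4u_{1,1}-1$.

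Consider an $\epsilon$-Nash equilibrium with $\epsilon\le\delta/(200n^2)$. The entries of $\alpha_i$ are at least $1/(3n)$, so Lemma 6 gives $\|u_i-\zeta_i\|\le6n\epsilon$. Define $u^*_{n+1}=e(0)$ and $u_i^*=f_i\,e(g(\pi_i))+(1-f_i)u^*_{i+1}$. By backward induction, $u_i$ and $\zeta_i$ are within $6n^2\epsilon$ of $u_i^*$.

The entries of $u_i^*$ are at least $1/4$, so those of $\zeta_i$ are at least $1/5$. Lemma 6 now gives $\|v_i-\alpha_i\|\le10\epsilon$. Summing these errors along the path, we get $\|\hat p_i-p\|\le40n\epsilon\le1/(4h)$.

A leaf whose two payoffs differ by at least $1/(20h)$ plays the worse action with probability at most $20h\epsilon$. Hence $f_i\le20h\epsilon$ if $\pi_i$ is farther than $2/h$ from $(p_1,p_2)$. Likewise $f_i\ge1-80h\epsilon$ if $\pi_i$ is within $1/(2h)$ of it, and some grid point is that close.

Now $u_1^*$ is a convex combination in which $e(g(\pi_i))$ has weight at most $f_i$ and the final $e(0)$ has weight $\prod_i(1-f_i)$. So all but $40nh\epsilon$ of the weight is on grid points within $2/h$ of $(p_1,p_2)$. Therefore
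$$|o-g(p_1,p_2)|\le24n^2\epsilon+40nh\epsilon+2\Lambda/h\le\delta.\qquad\square$$

We call this subtree a *reader*. By rescaling, it applies to any function with moderate range and moderate Lipschitz constant.

The *main players* form a star, with the hub at the center and one player for each register. Each has three actions and represents two real coordinates. A coordinate of *radius* $R$, associated with action $a\in\{1,2\}$, has the value $R(12p_a-3)\in[-3R,9R]$. Each coordinate is assigned a *force* by the following table. Here $\kappa\in(0,1]$ will be chosen shortly, and $t_j=(q_j-Q_j(y_j))/\kappa$.

| Player | Coordinate | Radius | Force |
|---|---|---|---|
| hub | $t$ | $T$ | $1/50-P^t(\vec y,\vec q)$ |
| hub | $z$ | $Z+1$ | $\tau^t(\vec y)-\omega(z)$ |
| $j$ | $y_j$ | $9(Z+1)$ | $-(1-\rho_j(t_j))(y_j-z)-\rho_j(t_j)\,\mathrm{saw}_j(y_j)$ |
| $j$ | $q_j$ | $Y^2+K+9T$ | $Q_j(y_j)+\kappa t-q_j$ |

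The coordinate $q_j$ does two jobs, which is why three actions suffice. Its leading digits tell the hub the value $Q_j(y_j)$. Its trailing digits hold a private copy $t_j$ of the time, where the register's own readers can see it.

Every force points inward: whatever the other coordinates are, it is nonnegative when its coordinate is at most $-R$, and nonpositive when its coordinate is at least $R$. For $t$ this holds because $P^0=0$ and $P^T=1$. For $z$ it follows from $|y_j|\le Y$ and the choice of $M$. For $y_j$ it follows from $|z|\le9(Z+1)$ and the sign of $\mathrm{saw}_j$ outside $[0,2W]$. For $q_j$ it follows from $|t|\le9T$.

**Lemma 8** *Let $E_1,E_2$ be the forces on a main player. If its strategy has regret at most $\delta$ for the payoff vector $(0,E_1,E_2)$, then $|E_1|,|E_2|\le6\delta$.*

**Proof:** Inwardness says that $E_a\ge0$ if $p_a\le1/6$, and $E_a\le0$ if $p_a\ge1/3$. Some action has probability at least $1/3$, and its payoff is therefore at most 0. So the best payoff is at most $3\delta$. If $E_a<0$, then $p_a>1/6$, and comparison with action 0 gives $-E_a\le6\delta$. $\square$

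Suppose that all forces are at most $\kappa^2$ in absolute value. The last row of the table then gives $|t_j-t|\le\kappa$ and $|q_j-Q_j(y_j)|\le10T\kappa$. Replace $t_j$ by $t$ and $q_j$ by $Q_j(y_j)$ in the other rows. Since $\rho_j$ is 1-Lipschitz, this changes each force by at most $\kappa$ times a moderate quantity that does not depend on $\kappa$. We fix $\kappa$, with $1/\kappa$ moderate, so small that $(t,z,\vec y)$ is then a $\gamma$-solution for the $\gamma$ of Theorem 5.

It remains to turn forces into payoffs. Write $P^t=\sum_i\phi_i(t)P^i$ and $\tau^t=\sum_i\phi_i(t)\tau^i$, where $\phi_0,\dots,\phi_T$ are the interpolation weights. We give the hub a reader for each $\phi_i(t)$ and one for $\omega(z)$. We give player $j$ readers for the three functions
$$1-\rho_j(t_j),\qquad(1-\rho_j(t_j))\,y_j+\rho_j(t_j)\,\mathrm{saw}_j(y_j),\qquad Q_j(y_j)-q_j.$$
Each of these depends only on the player's own coordinates, and has moderate range and Lipschitz constant.

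Substitute the readers' outputs for these functions in the forces. The resulting expressions do not involve the player's own strategy. They are affine in the strategy of each neighbor, because each penalty is affine in each pair $(y_j,q_j)$. Divided by a moderate common bound on their absolute values, they become the payoffs of actions 1 and 2. Action 0 pays 0.

We make the readers accurate enough that the substitution changes each force by at most $\kappa^2/24$. We then take $\epsilon$ small enough for Lemma 7, and small enough that a regret of $\epsilon$ corresponds to at most $\kappa^2/12$ before the division. In an $\epsilon$-Nash equilibrium, each main player now has regret at most $\kappa^2/6$ for its true forces. By Lemma 8 all forces are at most $\kappa^2$ in absolute value, as required.

We chose $\gamma$, $\kappa$, the accuracy of the readers and $\epsilon$ in this order, each polynomially small in the earlier quantities. So $1/\epsilon$ and the number of players are moderate. All functions involved have explicit rational descriptions, so each payoff can be computed in moderate time. The hub has $J+T+2$ neighbors, and each register player has four. We have proved:

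**Theorem 9** *Given an End-of-Line instance of size $s$ and an integer $2\le r\le s$, let $L=r\,2^{\lceil s/r\rceil}$. One can construct a three-action tree game and an $\epsilon>0$ with the following properties.*

1. *One player has degree $k=O(r\log^2r)$, and all others have degree at most six.*
2. *The number of players and $1/\epsilon$ are $L^{O(1)}$.*
3. *The size of the game and the construction time are $2^{O(k)}L^{O(1)}$.*
4. *Every $\epsilon$-Nash equilibrium yields a solution of the instance by rounding.*

*All implied constants are absolute.*

## 6 LOWER BOUND

We first recall what the algorithm of Kearns, Littman and Singh achieves on the grid of Ortiz (2014). Fix the number of actions, and let $k$ be the maximum degree. Rounding an exact equilibrium to a grid of mesh $\theta$ changes each expected payoff by $O(k\theta)$, so a mesh of order $\epsilon/k$ suffices. Each vertex enumerates the grid strategies of its neighborhood, and the total time is $N^{O(1)}(k/\epsilon)^{O(k)}$. Since $N\ge2^k$, a $1/N$-Nash equilibrium is found in time $N^{O(\log N)}$.

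For the converse, we balance the two factors in Theorem 9 by taking $r=\lceil\sqrt s/\log s\rceil$ for large $s$. Then $k$ and $\log L$ are both $O(\sqrt s\log s)$. If necessary, we attach a path of players with zero payoffs to some leaf, so that $N\ge1/\epsilon$. We obtain a game with
$$\log N=O(\sqrt s\log s)$$
in which every $1/N$-Nash equilibrium solves the End-of-Line instance.

An algorithm polynomial in $N$ and $1/\epsilon$ would therefore solve End-of-Line in time $2^{O(\sqrt s\log s)}$. For $0<c<1$, an algorithm with running time $N^{O((\log N)^{1-c})}$ would solve it in time $2^{O(s^{1-c/2}\log^2s)}$. This gives our main result.

**Theorem 10** *If $\epsilon$-Nash equilibria of three-action tree games can be found in time polynomial in $N$ and $1/\epsilon$, then End-of-Line can be solved in time $2^{O(\sqrt s\log s)}$. Under ETH for PPAD, there is no $c>0$ for which a $1/N$-Nash equilibrium of such a game can be found in time $N^{O((\log N)^{1-c})}$, while time $N^{O(\log N)}$ suffices. The lower bounds hold even if only one player has more than six neighbors.*

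## 7 EXTENSIONS

The two extreme choices of $r$ in Theorem 9 give further results. We also note what the proof does not cover.

**Fixed Degree.** For constant $k$ the tree algorithm runs in polynomial time, with an exponent linear in $k$. This is nearly optimal under a stronger hypothesis, namely that End-of-Line has no $O(2^{cs})$-time algorithm for some $c>0$. Given a large constant $k$, choose $r=\Theta(k/\log^2k)$ so that the degree in Theorem 9 is at most $k$. Then $N/\epsilon$ and the construction time are $2^{O(s/r)}$, up to a factor depending only on $k$. Hence there is a $c'>0$ such that, for every large fixed $k$, three-action tree games of degree $k$ cannot be approximated in time $O\big((N/\epsilon)^{c'k/\log^2k}\big)$.

**Succinct Payoffs.** Each penalty has degree at most two, so the hub's payoff is a polynomial of degree at most three in its neighbors' strategies. It is thus a sum of $O(k^3)$ matrices, each involving the hub and at most three neighbors. Suppose it is given in this form, and take $r=s$. The whole construction then runs in polynomial time, and $1/\epsilon$ is polynomial in $s$. So in this representation, finding an equilibrium of a three-action tree game to inverse-polynomial accuracy is PPAD-hard. By contrast, when every summand involves one neighbor, Ortiz and Irfan (2016) give a fully polynomial scheme.

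**Two Actions.** Our hub needs separate coordinates for the time and the bus, and each register must report both a value and its square. Both uses require a third action. The proof therefore gives no lower bound for two-action trees.
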